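# Sampling Noise Acts as Slack: The Dual Variable of a Primal-Dual Moreau Envelope Method for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moreau envelope reformulation replaces the lower level of a bilevel problem by one inequality constraint. Primal-dual methods such as TSP (Lu, 2025) relax this constraint by a slack $\delta>0$, and without the slack a Lagrange multiplier typically does not exist. We ask which value the dual variable takes when gradients are sampled, and we answer through a small-step limit of the complete single-loop algorithm.

Sampling noise supplies a slack of its own. Near a local solution, with $\delta=0$, the dual variable can settle at order $\eta^{-1/2}$, where $\eta$ is the inner step-size, and stay there for $\exp(\eta^{-1/12})$ iterations. For the unsmoothed method with a shared minibatch we find its exact value and a sharp threshold: it settles if $27A\beta^2<s\eta^3$ and runs away if the inequality is reversed. Here $\beta$ is the primal step-size, $s$ is the gradient variance, and $A$ measures the disagreement between the two levels.

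We also show that a fixed weight of order $1/\eta$ reverses the flatness bias of SGD. In sparse regression this makes the test error diverge whenever there are fewer samples than dimensions. An independent, larger minibatch for the proximal variable restores recovery from $O(k\log d)$ samples.

## 1. Introduction

Hyperparameter selection, data reweighting and meta-learning all choose among the solutions of one training problem by means of a second objective:

$$\min_{x,y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y').\tag{1}$$

Here $f$ is the upper-level (UL) loss and $g$ is the lower-level (LL) loss. When $g$ is smooth and weakly convex in $y$, a tractable substitute for small $\gamma>0$ is

$$\min_{x,y} f(x,y)\quad\text{s.t.}\quad c(x,y)\triangleq g(x,y)-\min_z\Big\{g(x,z)+\tfrac1{2\gamma}\|z-y\|^2\Big\}\le\delta .\tag{2}$$

The gap $c$ is nonnegative and vanishes exactly at the LL stationary points (Gao et al., 2023; Liu et al., 2024).

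The multiplier of (2) is delicate. If $\nabla c$ is $L$-Lipschitz, then $\|\nabla c\|^2\le 2Lc$. A point with $c\le\delta+\epsilon$ and $\|\nabla f+\lambda\nabla c\|\le\epsilon$ therefore has

$$\lambda\ \ge\ (\|\nabla f\|-\epsilon)\big/\sqrt{2L(\delta+\epsilon)}.\tag{3}$$

At $\delta=0$ no Karush-Kuhn-Tucker (KKT) multiplier exists unless $\nabla f=0$, and exact dual ascent can only increase $\lambda$.

Lu (2025) proposed the two-sided smoothed primal-dual method (TSP) for (2). In the reported experiments it generalizes better than methods with a growing penalty, and this is attributed to the way its dual variable weighs the lower level, especially under sampling. A bound on KKT residuals cannot explain such an effect. This leads to the following question:

*Which weight does the dual variable choose when the gradients are noisy, and what would go wrong with a larger one?*

### 1.1. Related Work

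**Weights in Moreau Envelope Methods.** MEHA (Liu et al., 2024) prescribes its penalty sequence, as does the stochastic value-function method of Kwon et al. (2023). Lu (2025, Lemma 2) states an upper bound on the dual variable for $\delta>0$; we do not use that analysis. The closest result is that of Alcantara et al. (2026), whose adaptive penalty stabilizes for fixed $\delta>0$, exact gradients and a constraint qualification. For a related gap function, Bai et al. (2026) let the slack vanish and describe the limit points when the multipliers are unbounded. We know of no earlier result in which the dual variable of (2) stabilizes at $\delta=0$ although no multiplier exists.

*Table 1.* Results on the weight of the gap constraint. Ours are local and hold for small step-sizes.

| Work | Gradients | Slack | Weight |
|---|---|---|---|
| Liu et al. (2024) | exact | $0$ | prescribed |
| Lu (2025) | sampled | $>0$ | upper bound |
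| Bai et al. (2026) | exact | $\to0$ | may be unbounded |
| Alcantara et al. (2026) | exact | fixed, $>0$ | stabilizes under a constraint qualification |
| **This work** | sampled | $0$ | explicit limit and sharp threshold |

**Noise Near a Manifold of Minimizers.** Building on Katzenberger (1991) and Blanc et al. (2020), Li et al. (2022) showed that SGD with label noise decreases the trace of the Hessian along the manifold of minimizers. They deduced sparse recovery from $O(k\log d)$ samples. Shalova et al. (2024) cover general noise injection, and Xu et al. (2026) show that anisotropic label noise can lead SGD to sharper solutions. The reversal found here occurs under the same noise that makes SGD flatten. Vicol et al. (2022) study the implicit bias of bilevel solvers that comes from warm starts and approximate hypergradients.

**Tools.** We use perturbed test functions (Kushner & Yin, 2003) and a pseudotrajectory argument (Benaïm & Hirsch, 1996). Lemma 2 is a fluctuation-dissipation identity in the spirit of Yaida (2019), here for an indefinite metric. The link between a noisy proximal variable and curvature goes back to Entropy-SGD (Chaudhari et al., 2017).

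### 1.2. Main Contributions of This Work

▶ We derive the joint limit of the primal and dual iterates of TSP, including both of its smoothing steps (Theorem 1). The LL Hessian may be singular or indefinite.

▶ We show that noise stabilizes the dual variable at $\delta=0$, while the primal iterates approach a solution of the unrelaxed problem (Theorem 2). Without smoothing and with a shared minibatch, the threshold is sharp and gives a critical batch size *above* which stabilization fails.

▶ We compute the implicit regularizer created by a weight of order $1/\eta$ (Theorem 3). The way minibatches are assigned to two updates then decides between sparse recovery and unbounded test error (Theorem 4).

Complete proofs are in the appendix.

## 2. The Primal-Dual Method and Its Scaling

Write $v=(x,y)$, $a=1/\gamma$ and

$$w(x,y,z)\triangleq g(x,y)-g(x,z)-\tfrac a2\|y-z\|^2,$$

so that $c=\max_z w$. Each iteration of TSP draws minibatch losses $G_h,G_z,G_y,G_x$ for $g$ and $F_y,F_x$ for $f$. A superscript $+$ marks the next iterate.

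***Dual Update.*** With $\widehat w=G_h(x,y)-G_h(x,z)-\frac a2\|y-z\|^2$,

$$h^+=(1-\theta)h+\theta(\widehat w-\delta),\qquad \lambda^+=(1-\mu)\lambda+\mu\,[\lambda+\tau h^+]_+ .\tag{4}$$

***Primal Update.***

$$\begin{aligned}
z^+&=z-\eta\big(\nabla_yG_z(x,z)+a(z-y)\big),\\
y^+&=y-\beta\big(\nabla_yF_y(x,y)+\lambda^+(\nabla_yG_y(x,y)+a(z-y))+p(y-\widehat y)\big),\\
x^+&=x-\alpha\big(\nabla_xF_x(x,y^+)+\lambda^+(\nabla_xG_x(x,y^+)-\nabla_xG_x(x,z))+p(x-\widehat x)\big),\\
\widehat v^+&=\widehat v+\omega(v^+-\widehat v).
\end{aligned}\tag{5}$$

We call the minibatch *shared* if $G_y=G_z$. For $\tau=p=0$ we obtain the *penalty method*, a stochastic counterpart of MEHA with a fixed weight.

***Scaling.*** By (3), accurate solutions need a large multiplier, so $\alpha$ and $\beta$ must be small relative to $\eta$. We let $\eta\to0$, take $\varepsilon=\sqrt\eta$ or $\varepsilon=\eta$, and set

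$$\lambda=\ell/\varepsilon,\quad \alpha=\bar\alpha\eta\varepsilon,\quad \beta=\bar\beta\eta\varepsilon,\quad p=\bar p/\varepsilon,\quad \omega=\bar\omega\eta,\quad \delta=\bar\delta\eta.\tag{6}$$

The constants $\bar\alpha,\bar\beta,\bar\omega>0$, $\ \bar p,\bar\delta,\tau\ge0$ and $\theta,\mu\in(0,1]$ are fixed. This differs from the schedule in Lu (2025, Theorem 1), where all step-sizes have the same order. Put $\bar\tau=\mu\tau$ and

$$b\triangleq\bar\beta\ell=\beta\lambda/\eta,$$

which is the ratio of the steps that $y$ and $z$ take on the LL loss.

## 3. Theoretical Results

### 3.1. Assumptions

B1. (Sampling) The functions $f,g$ are $C^\infty$. The minibatch losses are unbiased, and their first two derivatives are bounded on compact sets by deterministic constants. The groups $G_h$, $(G_y,G_z,F_y)$ and $(G_x,F_x)$ are independent, and are i.i.d. across iterations.

B2. (LL stationary set) $\Gamma\subset\{\nabla_yg=0\}$ is a smooth embedded manifold with $T_v\Gamma=\ker[J\ \ H]$, where $J=\partial_x\nabla_yg$ and $H=\nabla^2_{yy}g$. On $\Gamma$ we have $H\succeq-\rho I$ with $0\le\gamma\rho<1$.

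*Remark 1.* By Sard's theorem, the manifold condition holds on the whole stationary set after almost every linear tilt of $g$. It also holds for regular interpolation manifolds.

The *stable region* $\Omega$ consists of the pairs $(v,\ell)\in\Gamma\times(0,\infty)$ with

$$\ell(\bar\beta a^2+\bar\alpha\|J\|^2)<(a-\rho)^2\ \ \text{ if }\bar p>0,\qquad b<b_{\max}\triangleq\frac{1-\gamma\rho}{1+\gamma\rho}\ \ \text{ if }\bar p=0.\tag{7}$$

Either condition implies $b<1$.

### 3.2. The Limit Dynamics

Let $X=(x,y,z,\widehat v)$ and $\iota v=(x,y,y,v)$. The block $\widehat v$ is omitted when $\bar p=0$. Up to noise and the order of the updates, (5) is a step of length $\eta$ along $-D\nabla(\Phi+\varepsilon f)$, where

$$\Phi=\ell w+\tfrac{\bar p}2\|v-\widehat v\|^2,\qquad D=\operatorname{diag}\big(\bar\alpha I,\ \bar\beta I,\ -\ell^{-1}I,\ (\bar\omega/\bar p)I\big).$$

Both $\nabla w$ and $\nabla\Phi$ vanish on $\iota\Gamma$. At $\iota v$ put $\mathcal H=\nabla^2\Phi$, $M=D\mathcal H$, $\mathcal T=\iota T_v\Gamma$ and $\mathcal N=D\mathcal T^\perp$.

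Although $D$ is indefinite, for $b<1$ it induces a Riemannian metric on $\Gamma$:

$$\|t\|_\ell^2\triangleq(\iota t)^\top D^{-1}\iota t=\Big(\frac1{\bar\alpha}+\frac{\bar p}{\bar\omega}\Big)\|t_x\|^2+\Big(\frac{1-b}{\bar\beta}+\frac{\bar p}{\bar\omega}\Big)\|t_y\|^2 .$$

For a vector $k$ in $X$-space, define $k^\sharp\in T_v\Gamma$ by $\langle k^\sharp,t\rangle_\ell=\langle k,\iota t\rangle$ for all tangent $t$. Thus $(\nabla f)^\sharp$ is the Riemannian gradient of $f|_\Gamma$.

**Lemma 1.** *On $\Omega$, the subspaces $\mathcal T=\ker M$ and $\mathcal N=\operatorname{ran}M$ are complementary, and all eigenvalues of $M|_{\mathcal N}$ have positive real part. The projection $\Pi$ onto $\mathcal T$ along $\mathcal N$ satisfies $\Pi Dk=\iota k^\sharp$.*

For $v\in\Gamma$, the LL gradient errors are $\xi_y=\nabla_yG_y(v)$ and $\xi_z=\nabla_yG_z(v)$, with variances $s_y=\mathbb E\|\xi_y\|^2$ and $s_z=\mathbb E\|\xi_z\|^2$. Define

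$$\zeta=\ell\,(0,\xi_y,-\xi_z,0),\qquad \zeta_\perp=(I-\Pi)D\zeta,\qquad Q=\mathbb E\,\zeta_\perp\zeta_\perp^\top,\qquad C=\int_0^\infty e^{-tM}Qe^{-tM^\top}dt .$$

Let $\bar e\in\mathcal N$ solve $M\bar e=-(I-\Pi)D\nabla f$. The displacement of the iterates from $\iota\Gamma$ will have approximate mean $\varepsilon\bar e$ and covariance $\eta C$. Finally set

$$\mathsf A=\tfrac12\bar e^\top\nabla^2w\,\bar e,\qquad \mathsf W=\tfrac12\operatorname{tr}(\nabla^2w\,C),\qquad \mathsf F_i=\tfrac12\operatorname{tr}(\partial_i\nabla^2\Phi\;C).$$

The limit flow $\varphi_t$ on $\Omega$ is

$$\varepsilon=\sqrt\eta:\qquad \dot v=-(\nabla f)^\sharp,\qquad \dot\ell=\bar\tau(\mathsf A+\mathsf W-\bar\delta),\tag{8}$$

$$\varepsilon=\eta:\qquad \dot v=-(\nabla f+\mathsf F)^\sharp,\qquad \dot\ell=\bar\tau(\mathsf W-\bar\delta).\tag{9}$$

Throughout, the algorithm starts from $X^0=\iota v_0$, $\lambda^0=\ell_0/\varepsilon$ and $h^0=0$. We put $R=\lfloor\exp(\eta^{-1/12})\rfloor$. *With high probability* means with probability at least $1-1/R$ for all sufficiently small $\eta$.

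**Theorem 1.** (*Limit of the Primal and Dual Iterates*). *Assume B1–B2. If $\varepsilon=\eta$, assume also that $\zeta^\sharp=0$ almost surely, which holds for a shared minibatch. Fix $t_*>0$ and a compact set $\mathcal C\subset\Omega$ containing $\Theta^0=(v_0,\ell_0)$.*

*With high probability there are points $\Theta^r\in\Omega$, defined up to the first index $\bar r$ at which $\Theta^{r}\notin\mathcal C$ or $r=R$, such that*

$$\|(v^r,\varepsilon\lambda^r)-\Theta^r\|\le\eta^{2/5},\qquad \|\Theta^{r+k}-\varphi_{k\eta\varepsilon}(\Theta^r)\|\le\eta^{1/7}.$$

*The second bound holds whenever $r+k\le\bar r$, $k\eta\varepsilon\le t_*$, and the flow line from $\Theta^r$ stays in $\mathcal C$ until time $k\eta\varepsilon$.*

In particular, the iterates track any finite flow segment from $\Theta^0$: take for $\mathcal C$ a compact neighborhood of it.

### 3.3. The Weight Chosen by the Dual Variable

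The term $\mathsf W$ is the contribution of noise to the dual update. Its leading part does not depend on the curvature or on $\gamma$.

**Lemma 2.** *On $\Omega$,*

$$\mathsf W\le\tfrac14(b\,s_y-s_z),\tag{10}$$

*with equality if $\bar p=0$ and $\zeta^\sharp=0$. For fixed $v$, $\mathsf W$ remains bounded as $\ell\to0$.*

When $s_y=s_z=s$, noise therefore adds at least $(\eta-\beta\lambda)s/4$ to the slack. Smoothing can only increase this amount.

Now let $v^\star$ be a local minimizer and an isolated critical point of $f|_\Gamma$, with $\nabla f(v^\star)\neq0$. Problem (2) with $\delta=0$ has no multiplier there. Let $u^\star$ be the least-norm solution of $J^\top u=\nabla_xf$, $Hu=\nabla_yf$ at $v^\star$, which exists by B2, and put

$$A\triangleq\tfrac12\,u^{\star\top}(H+aI)\,u^\star>0 .$$

For invertible $H$, the vector $u^\star=H^{-1}\nabla_yf$ is the usual adjoint of implicit differentiation. By the *plain case* we mean $\bar p=0$ with a shared minibatch.

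**Theorem 2.** (*Stabilization without Slack*). *Assume B1–B2, $\varepsilon=\sqrt\eta$, $\delta=0$, $\tau>0$, and $s_y=s_z=s$ at $v^\star$. Let $\ell_c=2/(3\bar\beta)$, suppose $(v^\star,\ell_c)\in\Omega$, and fix $\ell_0\in(0,\ell_c]$.*

*(a) Suppose $27A\bar\beta^2<s$, and let $\ell^\star\in(0,\ell_c)$ solve*

$$\ell^2(1-\bar\beta\ell)=4A/s.\tag{11}$$

*There are a number $\ell_-\in(0,\ell^\star]$, equal to $\ell^\star$ in the plain case, and a neighborhood $\mathcal U\subset\Gamma$ of $v^\star$ with the following property. For every $\varsigma>0$ there is $t_0$ such that, for $v_0\in\mathcal U$, with high probability*

$$\|v^r-v^\star\|\le\varsigma,\qquad \ell_--\varsigma\le\sqrt\eta\,\lambda^r\le\ell^\star+\varsigma\qquad\text{for all } t_0\eta^{-3/2}\le r\le R.$$

*(b) In the plain case, suppose $27A\bar\beta^2>s$ and $v_0=v^\star$. Then the dual variable runs to the edge of the stable region. That is, there is $t_1$ such that for every $b_1<b_{\max}$, with high probability, $\beta\lambda^r>b_1\eta$ for some $r\le t_1\eta^{-3/2}$.*

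The condition $(v^\star,\ell_c)\in\Omega$ holds for all small $\gamma$. When $\bar p=0$ it reads $\gamma\rho<1/5$.

*Remark 2.* In the original units, (11) is $\lambda^2(\eta-\beta\lambda)=4A/s$, and its root satisfies

$$2\sqrt{A/(\eta s)}<\lambda^\star<2\sqrt{3A/(\eta s)} .$$

The weight is thus a signal-to-noise ratio. It does not depend on $\alpha,\tau,\mu$ or $\theta$.

*Remark 3.* The threshold reads $27A\beta^2<s\eta^3$. With batch size $B$ and per-sample variance $s_1$, the plain method stabilizes below the batch size $s_1\eta^3/(27A\beta^2)$ and runs away above it. Exact gradients always fall under (b).

### 3.4. What a Larger Weight Does

At weights of order $\eta^{-1/2}$, the primal flow (8) is unbiased. At weights of order $1/\eta$, the force $\mathsf F$ appears. We compute it for simple bilevel problems, which have no block $x$, under label noise:

$$\mathbb E\,\xi_y\xi_y^\top=\sigma_y^2H,\qquad \mathbb E\,\xi_z\xi_z^\top=\sigma_z^2H\qquad\text{on }\Gamma .\tag{12}$$

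Put $\sigma_\Delta^2=0$ for a shared minibatch and $\sigma_\Delta^2=\sigma_y^2+\sigma_z^2$ for independent ones.

**Theorem 3.** (*Implicit Regularizer*). *Assume B1–B2 with $\rho=0$, no block $x$, and (12). For the penalty method with $\varepsilon=\eta$ and $b<1$, Theorem 1 applies and (9) becomes*

$$\dot y=-\frac{\bar\beta}{1-b}\,\nabla_\Gamma\big[f+\ell\operatorname{tr}\chi(H)\big],\qquad \chi'(\kappa)=\frac{(1+b)(b\sigma_y^2-\sigma_z^2)\kappa+2ab\,\sigma_\Delta^2}{4\,[(1+b)\kappa+(1-b)a]},\tag{13}$$

*where $\chi(0)=0$ and $\nabla_\Gamma$ is the Euclidean gradient along $\Gamma$.*

*Remark 4.* Take a shared minibatch with $\sigma_y=\sigma_z=\sigma$, let $f$ be constant, and put $a_b=a(1-b)/(1+b)$. Then (13) is

$$\dot y=+\tfrac{b\sigma^2}4\,\nabla_\Gamma\big[\operatorname{tr}H-a_b\log\det(I+H/a_b)\big].$$

The bracket increases with every eigenvalue of $H$, so the method climbs toward sharp minima. Under the same noise, SGD follows $\dot y=-\frac{\sigma^2}4\nabla_\Gamma\operatorname{tr}H$ (Li et al., 2022). As $b\uparrow1$, one flow becomes the time reversal of the other.

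*Remark 5.* An active dual update moves away from this regime. With $\tau>0$ and $s_y=s_z=s$, (9) and (10) give $\dot\ell\le-\bar\tau(1-b)s/4$.

### 3.5. Proof Sketch

***Separating the Time Scales.*** We project $X$ to $\iota\Gamma$ along the oblique fibers $\mathcal N$. The linear drift and the noise $\zeta_\perp$ move $X$ inside one fiber, so they do not change the projection.

***Averaging.*** The slow updates involve quadratic forms of the displacement. A Lyapunov equation writes each form as its mean plus telescoping and martingale terms.

***Balancing the Dual Update.*** The UL loss pulls the iterates off $\Gamma$ and opens a gap $A/\lambda^2$. Fluctuations of the minimizing variable $y$ raise $w$, and those of the maximizing variable $z$ lower it. On $\Omega$ the variable $z$ takes the larger steps, so at equal variances the net effect is negative. Equating the two contributions gives (11).

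## 4. Consequences for Generalization

**Sparse Regression Task.** We use the diagonal network of Woodworth et al. (2020) and Li et al. (2022). The parameter $y=(y_+,y_-)\in\mathbb R^{2d}$ represents the linear predictor $\psi=y_+^2-y_-^2$, with entrywise squares. The target $\psi^\star$ has support $S$ of size $k$.

Training and validation inputs are the rows of $U\in\{\pm1\}^{n\times d}$ and $U'\in\{\pm1\}^{n'\times d}$. The UL loss is $f=\frac1{2n'}\|U'(\psi-\psi^\star)\|^2$. An LL sample is half the squared error on a uniformly chosen training row, whose label is perturbed by an independent random $\pm\sigma$ with $\sigma>0$.

Let $\Gamma=\{y>0:U\psi=U\psi^\star\}$. With batch sizes $B_y$ and $B_z$, condition (12) holds with $\sigma_y^2=\sigma^2/B_y$ and $\sigma_z^2=\sigma^2/B_z$. For isotropic test inputs, the test error is $\|\psi-\psi^\star\|^2$.

**Theorem 4.** *For any $\gamma>0$ and $b\in(0,1)$, the flow (13) exists in $\Gamma$ for all $t\ge0$.*

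*(a) Suppose the minibatch is shared and $n+n'<d$. From almost every initial point of $\Gamma$, the test error grows exponentially in $t$.*

*(b) Suppose the minibatches are independent and $B_z>B_y/b$. Put $\varkappa=\chi'(0)/\chi'(\infty)$, and suppose*

$$\|e_S\|_1\le\|e_{S^c}\|_1/(2\varkappa)\quad\text{for all }e\in\ker U.\tag{14}$$

*Then $\psi\to\psi^\star$ from every initial point of $\Gamma$.*

**Discussion.** Condition (14) holds once the restricted isometry constant of $U/\sqrt n$ satisfies $\sqrt2\delta_{2k}/(1-\delta_{2k})\le1/(2\varkappa)$ (Candès, 2008). For independent random signs, this has probability $1-e^{-\Omega(n)}$ when $n\ge K_\varkappa\,k\log(ed/k)$ (Baraniuk et al., 2008).

By Theorem 1, both conclusions pass to the iterate $r=\lfloor t\eta^{-2}\rfloor$ for each fixed $t$ as $\eta\to0$. In both cases the LL gradient tends to zero along the whole run, so LL stationarity does not distinguish the two outcomes.

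## 5. Concluding Remarks

The dual variable of TSP treats the noise in its proximal step as slack. It can therefore settle where no KKT multiplier exists, at a weight too small for noise to bias the limiting primal flow. A fixed weight of order $1/\eta$ does bias that flow, and can destroy generalization.

These results are asymptotic in $\eta$, and their exponents are not optimized. They assume bounded noise, a start on $\Gamma$, and an initial multiplier of the stated order. Behavior outside $\Omega$ is not covered. We ran no experiments and do not claim that this mechanism causes the particular accuracy differences in Lu (2025).

## References

- Alcantara, J. H., Inoue, M., Takeda, A. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
- Bai, X., Zeng, S., Zhang, J. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.
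- Baraniuk, R., Davenport, M., DeVore, R., Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- Benaïm, M., Hirsch, M. W. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 1996.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.
- Candès, E. J. The restricted isometry property and its implications for compressed sensing. *C. R. Math.*, 2008.
- Chaudhari, P., et al. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*, 2017.
- Gao, L. L., Ye, J. J., Yin, H., Zeng, S., Zhang, J. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. Preprint, 2023.
- Katzenberger, G. S. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
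- Kushner, H. J., Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- Kwon, J., Kwon, D., Wright, S., Nowak, R. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- Li, Z., Wang, T., Arora, S. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- Liu, R., Liu, Z., Yao, W., Zeng, S., Zhang, J. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. *ICML*, 2024.
- Lu, S. TSP: A two-sided smoothed primal-dual method for nonconvex bilevel optimization. *ICML*, 2025.
- Shalova, A., Schlichting, A., Peletier, M. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
- Vicol, P., Lorraine, J., Pedregosa, F., Duvenaud, D., Grosse, R. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.
- Woodworth, B., et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
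- Xu, Y., Beneventano, P., Chuang, I., Ziyin, L. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065, 2026.
- Yaida, S. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

# A. Preliminaries

## A.1. Linearization

Fix a point of $\Omega$. In this section $X=(x,y,z,\widehat x,\widehat y)$ denotes a displacement from it. Put

$$u=y-z,\qquad q=Jx+Hz-au,\qquad m=(m_x,m_y)=(x-\widehat x,\ y-\widehat y).$$

Terms in $m$ are absent when $\bar p=0$. Direct differentiation gives

$$w_2(X)\triangleq\tfrac12X^\top\nabla^2w\,X=\langle u,q\rangle+\tfrac12u^\top(H+aI)u,\tag{15}$$

$$\mathcal HX=\big(\ell J^\top u+\bar pm_x,\ \ \ell(q+Hu)+\bar pm_y,\ \ -\ell q,\ \ -\bar pm\big).\tag{16}$$

If $J^\top u=0$, $Hu=0$ and $q=0$, then $0=\langle u,q\rangle=-a\|u\|^2$. Hence $\ker\mathcal H=\{u=0,\,q=0,\,m=0\}$, and this equals $\mathcal T$ by B2.

## A.2. Proof of Lemma 1

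We show that $\dot X=-MX$ is asymptotically stable modulo $\mathcal T$.

*Case $\bar p>0$.* Let

$$V(X)=\tfrac12X^\top\mathcal HX+\frac{\ell}{a-\rho}\|q\|^2 .$$

The maximum of $\frac12X^\top\mathcal HX$ over $z$ is $\frac12X^\top\mathcal HX+\frac\ell2q^\top(H+aI)^{-1}q\le V$. This maximum is at least the value $\frac{\bar p}2\|m\|^2$ taken at $z=y$. So $V\ge0$.

Let $P_x,P_y$ be the first two blocks of (16), and put $P^2=\bar\alpha\|P_x\|^2+\bar\beta\|P_y\|^2$. We have $\dot q=-(H+aI)q-\bar\alpha JP_x+\bar\beta aP_y$. The Cauchy-Schwarz inequality then gives

$$\dot V\le-\bar\omega\bar p\|m\|^2-\Big[P^2+\ell\|q\|^2-\frac{2\ell\sqrt{\bar\beta a^2+\bar\alpha\|J\|^2}}{a-\rho}\,P\|q\|\Big].\tag{17}$$

By (7), the bracket is a positive definite form in $(P,\|q\|)$. Thus $\int_0^\infty\|\mathcal HX\|^2dt<\infty$ for every solution, which proves the stability.

*Case $\bar p=0$.* Now $\dot u=(1-b)q-bHu$ and $\dot q=-\bar\alpha\ell JJ^\top u-Hq-a\dot u$. Eliminating $q$ yields a damped oscillator:

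$$\ddot u+\big[(1+b)H+(1-b)aI\big]\dot u+\big[bH^2+(1-b)\bar\alpha\ell JJ^\top\big]u=0 .$$

The damping matrix is positive definite by (7), and the stiffness matrix is positive semidefinite.

Consider a nonzero mode $e^{\varpi t}(u,q)$ with $\operatorname{Re}\varpi\ge0$. It has $u\neq0$, because $u=0$ forces $q=0$. Multiplying the oscillator equation by $u^*$ shows that $\varpi=0$, $Hu=0$ and $J^\top u=0$. Then $q=0$, and so $u=0$ as in Section A.1. This is a contradiction.

In both cases zero is a semisimple eigenvalue of $M$ with eigenspace $\mathcal T$, and the other eigenvalues have positive real part. The complementary invariant subspace is $\operatorname{ran}M=D\mathcal T^\perp$. It is $D^{-1}$-orthogonal to $\mathcal T$, which gives $\Pi Dk=\iota k^\sharp$. $\square$

# B. Convergence Analysis: Proof of Theorem 1

Put $\nu=\eta^{9/20}$, so that $\eta\le\varepsilon\le\sqrt\eta\le\nu$. We write $O(k_1;k_2)$ for a random term whose norm is $O(k_1)$ and whose conditional mean, given all earlier iterations, is $O(k_2)$. All implied constants are deterministic and independent of $\eta$ and $r$.

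## B.1. Coordinates

By Lemma 1 and the tubular neighborhood theorem, there is a smooth map $\pi$ with $\pi(\iota v+e,\ell)=v$ for all $(v,\ell)$ near $\mathcal C$ and all small $e\in\mathcal N$. On $\iota\Gamma$ it satisfies $\iota\,\partial_X\pi=\Pi$ and $\partial_\ell\pi=0$. Define

$$\ell^r=\varepsilon\Big(\lambda^r+\bar\tau\frac{1-\theta}\theta h^r\Big),\qquad \bar v^r=\pi(X^r,\ell^r),\qquad \Theta^r=(\bar v^r,\ell^r),\qquad e^r=X^r-\iota\bar v^r .$$

Stop the process at the first index with $\Theta^r\notin\mathcal C$, $\|e^r\|>\nu$ or $r=R$. The expansions below concern steps before this index, with coefficients evaluated at $\Theta^r$.

## B.2. One Step

*Dual variable.* The two losses in $\widehat w$ use the same minibatch, so $\widehat w=O(\|y-z\|)=O(\nu)$. Hence $h$ and $h^+$ are $O(\nu)$, the projection in (4) is inactive, and $\varepsilon\lambda^+=\ell+O(\varepsilon\nu)$. The definition of $\ell^r$ removes the moving average exactly:

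$$\ell^+-\ell=\varepsilon\bar\tau(\widehat w-\delta)=\varepsilon\bar\tau\big(w_2(e)-\delta\big)+O(\varepsilon\nu;\varepsilon\nu^3).\tag{18}$$

*Primal variables.* Let $\Xi=\frac12\nabla^3\Phi[e,e]+\varepsilon\nabla f$. Then

$$X^+=X-\eta\,(Me+D\zeta+D\Xi)+O(\eta\nu;\varepsilon\nu^3).\tag{19}$$

The error has four sources.

1. Taylor remainders are $O(\eta\nu^3+\eta\varepsilon\nu)$.
2. The UL noise, and the difference between the LL noise at $X$ and at $\iota\bar v$, contribute $O(\eta\nu;0)$.
3. Replacing $\varepsilon\lambda^+$ by $\ell$ costs $O(\eta\varepsilon\nu)$.
4. The updates of $x$ and $\widehat v$ use new iterates, whose increments are $O(\eta;\eta\nu)$. Since $(G_x,F_x)$ is drawn independently, this costs $O(\eta^2;\eta^2\nu)$.

*Projection.* The point $X'=X-\eta(Me+\zeta_\perp)$ lies in the same fiber as $X$, so $\pi(X',\ell)=\bar v$. By (19),

$$E\triangleq X^+-X'=-\eta\,\iota\zeta^\sharp-\eta D\Xi+O(\eta\nu;\varepsilon\nu^3).$$

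In both regimes, $E=O(\min\{\eta,\varepsilon\nu\};\varepsilon\nu^2)$. For $\varepsilon=\eta$ this uses the hypothesis $\zeta^\sharp=0$.

Both $X'$ and $X^+$ lie within $O(\eta)$ of $X$. Also $\partial_\ell\pi(X,\ell)=O(\nu)$ and $\ell^+-\ell=O(\varepsilon\nu;\varepsilon\nu^2)$. Taylor's formula therefore gives

$$\iota(\bar v^+-\bar v)=\iota\,\partial_X\pi(X,\ell)\,E+O(\varepsilon\nu^2;\varepsilon\nu^3).\tag{20}$$

The matrix $\iota\,\partial_X\pi(X,\ell)=\Pi+O(\nu)$ is determined by the past. Consequently

$$\bar v^+-\bar v=-\eta\,\Xi^\sharp+O(\varepsilon\nu;\varepsilon\nu^3).\tag{21}$$

By (18) and (21), every smooth function of $\Theta$ changes by $O(\nu^2;\nu^3)$ in one step.

*Displacement.* Substitute (20) into $e^+=(X'-\iota\bar v)+E-\iota(\bar v^+-\bar v)$. For the centered displacement $\tilde e=e-\varepsilon\bar e(\Theta)\in\mathcal N$, this gives

$$\tilde e^+=\tilde e-\eta M\tilde e-\eta\zeta_\perp+O(\nu^3;\nu^4).\tag{22}$$

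## B.3. Averaging

For a smooth symmetric matrix field $B(\Theta)$, let

$$S_B=\int_0^\infty(I-\Pi)^\top e^{-tM^\top}Be^{-tM}(I-\Pi)\,dt .$$

This field is smooth by Lemma 1. It satisfies $2\tilde e^\top S_BM\tilde e=\tilde e^\top B\tilde e$ and $\operatorname{tr}(S_BQ)=\operatorname{tr}(BC)$. Writing $\Delta$ for a one-step increment, (22) yields

$$\Delta(\tilde e^\top S_B\tilde e)=-\eta\,\tilde e^\top B\tilde e+\eta^2\operatorname{tr}(BC)+O(\eta\nu;\nu^5).\tag{23}$$

Likewise, with $k_B=2(M+\Pi)^{-\top}B\bar e$,

$$\Delta(k_B^\top\tilde e)=-2\eta\,\bar e^\top B\tilde e+O(\eta;\nu^4).\tag{24}$$

Multiply (23) by $\varepsilon/\eta$ and (24) by $\varepsilon^2/\eta$, and add them. Since $\nu^5=\eta^{9/4}$,

$$\varepsilon\,e^\top Be=\eta\varepsilon\operatorname{tr}(BC)+\varepsilon^3\bar e^\top B\bar e-\Delta Y_B+O(\varepsilon\nu;\varepsilon\eta^{5/4}),\tag{25}$$

where $Y_B=(\varepsilon/\eta)\,\tilde e^\top S_B\tilde e+(\varepsilon^2/\eta)\,k_B^\top\tilde e=O(\eta^{2/5})$.

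Apply (25) to $w_2(e)$ in (18). If $\varepsilon=\eta$, apply it also to each coordinate of the quadratic term in (21); the terms of order $\varepsilon^3$ then belong to the error. If $\varepsilon=\sqrt\eta$, that quadratic term is $O(\eta\nu^2)$ and belongs to the error. With $\mathsf V$ the vector field of (8) or (9), we obtain

$$\Theta^+-\Theta=\eta\varepsilon\,\mathsf V(\Theta)-\Delta Y+O(\varepsilon\nu;\varepsilon\eta^{5/4}),\qquad Y=O(\eta^{2/5}).\tag{26}$$

## B.4. Bounding the Random Errors

By the Azuma-Hoeffding inequality, a sum of martingale differences bounded by $k_i$ exceeds $\eta^{-1/22}(\sum k_i^2)^{1/2}$ in absolute value with probability at most $2\exp(-\eta^{-1/11}/2)$. We use this for $O(R^2)$ scalar sums, whose terms are set to zero after the stopping index. For small $\eta$, all these bounds hold together with probability at least $1-1/R$.

First take $B=I$ in (23). The quantity $Z=\tilde e^\top S_I\tilde e$ is comparable to $\|\tilde e\|^2$, and $Z^0=O(\eta)$. For some $c_0>0$,

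$$Z^+\le(1-c_0\eta)Z+O(\eta^2)+O(\eta\nu;0).$$

Unrolling gives $Z^r=O(\eta+\eta^{1/2-1/22}\nu)=o(\nu^2)$, up to and including the stopping index. So the process is never stopped by $\|e^r\|>\nu$. This proves the first bound of the theorem.

Next sum (26) over a window of at most $t_*/(\eta\varepsilon)$ steps. The accumulated error is

$$O\big(\eta^{2/5}+\eta^{1/4}+\eta^{-1/22}\varepsilon\nu/\sqrt{\eta\varepsilon}\big)=O(\eta^{1/5-1/22})=o(\eta^{1/7}).$$

By B1 and Lemma 1, $\mathsf V$ is Lipschitz on $\mathcal C$. The discrete Grönwall inequality proves the second bound. $\square$

# C. The Dual Variable

## C.1. Proof of Lemma 2

The matrix $C$ solves $D\mathcal HC+C\mathcal HD=Q$. Multiplying by $D^{-1}$ and taking traces gives $2\operatorname{tr}(\mathcal HC)=\mathbb E\,\zeta_\perp^\top D^{-1}\zeta_\perp$. The splitting $D\zeta=\zeta_\perp+\iota\zeta^\sharp$ is $D^{-1}$-orthogonal, so

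$$2\operatorname{tr}(\mathcal HC)=\mathbb E\,\zeta^\top D\zeta-\mathbb E\|\zeta^\sharp\|_\ell^2=\ell(bs_y-s_z)-\mathbb E\|\zeta^\sharp\|_\ell^2 .$$

Now use $\frac12X^\top\mathcal HX=\ell w_2(X)+\frac{\bar p}2\|m\|^2$. With $m(t)$ the $m$-component of $e^{-tM}\zeta_\perp$,

$$\mathsf W=\frac{bs_y-s_z}4-\frac{\mathbb E\|\zeta^\sharp\|_\ell^2}{4\ell}-\frac{\bar p}{2\ell}\int_0^\infty\mathbb E\|m(t)\|^2dt .\tag{27}$$

This proves (10) and the case of equality.

As $\ell\to0$ we have $\|\zeta^\sharp\|_\ell=O(\ell)$. For $\bar p>0$, the function $V$ is invariant under translation by $\mathcal T$, and $D\zeta=(0,b\xi_y,\xi_z,0)$. Integrating (17) gives

$$\bar\omega\bar p\int_0^\infty\|m(t)\|^2dt\le V(\zeta_\perp)=V(D\zeta)=O(\ell).$$

Thus every term of (27) stays bounded. $\square$

## C.2. Proof of Theorem 2

*The dual field at $v^\star$.* Here $(\nabla f)^\sharp=0$, so $\mathcal H\bar e=-\nabla f$. By (16), the components of $\bar e$ satisfy

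$$m=0,\qquad q=0,\qquad \ell J^\top u=-\nabla_xf,\qquad \ell Hu=-\nabla_yf .$$

The equation $q=0$ puts $u$ in the range of $[J\ \ H]$. Hence $u=-u^\star/\ell$, and (15) gives $\mathsf A=A/\ell^2$. By Lemma 2, the function $\Psi(\ell)=(\mathsf A+\mathsf W)(v^\star,\ell)$ satisfies

$$\Psi(\ell)\le\frac{4A-s\,\ell^2(1-\bar\beta\ell)}{4\ell^2},\tag{28}$$

with equality in the plain case. Also $\Psi(\ell)\to\infty$ as $\ell\to0$. The function $\ell^2(1-\bar\beta\ell)$ increases on $(0,\ell_c]$ to its maximum $4/(27\bar\beta^2)$.

*Part (b).* By (28), $\Psi$ is bounded below by a positive constant on $(0,b_{\max}/\bar\beta)$. The flow keeps $v=v^\star$ and passes every level $b_1<b_{\max}$ within a time independent of $b_1$. Apply Theorem 1 to a segment that ends beyond this level.

*Part (a): an attracting box.* Let $\ell_-$ be the smallest zero of $\Psi$. By (28), $\ell_-\le\ell^\star$, with equality in the plain case. Choose $0<\ell_1<\min\{\ell_-,\ell_0\}$. Choose $\ell_2$ slightly above $\ell_c$, so that $(v^\star,\ell_2)\in\Omega$ and $\Psi<0$ on $(\ell^\star,\ell_2]$.

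Let $\mathcal U$ be the component of $\{v\in\Gamma:f(v)\le f(v^\star)+c_1\}$ that contains $v^\star$. For small $c_1>0$, it is compact, contains no other critical point, and $\mathcal B=\mathcal U\times[\ell_1,\ell_2]$ lies in $\Omega$. By continuity we may also assume $\dot\ell>0$ on $\mathcal U\times\{\ell_1\}$ and $\dot\ell<0$ on $\mathcal U\times\{\ell_2\}$. Since $\frac d{dt}f=-\|(\nabla f)^\sharp\|_\ell^2$, the box $\mathcal B$ is forward invariant.

On $\mathcal B$, the loss $f$ decreases at a rate bounded below whenever $v$ is outside a given neighborhood of $v^\star$. So $v(t)\to v^\star$ uniformly. Once $v$ is close to $v^\star$, the sign of $\Psi$ drives $\ell$ into any given neighborhood of $[\ell_-,\ell^\star]$ in bounded time. Hence $\mathcal S=\{v^\star\}\times[\ell_-,\ell^\star]$ attracts $\mathcal B$ uniformly.

*Part (a): the iterates.* We may take $\varsigma$ so small that the $\varsigma$-neighborhood of $\mathcal S$ in $\Omega$ lies in $\mathcal B$. Choose $t_0$ such that $\varphi_t(\mathcal B)$ is within $\varsigma/2$ of $\mathcal S$ for all $t\ge t_0$. Apply Theorem 1 with $t_*=3t_0$ and with $\mathcal C$ a compact neighborhood of $\mathcal B$.

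Put $r_i=i\lceil t_0\eta^{-3/2}\rceil$. If $\Theta^{r_i}\in\mathcal B$, the tracking bound prevents an exit from $\mathcal C$ through $r_{i+2}$. It also places $\Theta^r$ within $\varsigma/2+\eta^{1/7}$ of $\mathcal S$ for $r_{i+1}\le r\le\min\{r_{i+2},R\}$. In particular $\Theta^{r_{i+1}}\in\mathcal B$. Induction on $i$ and the first bound of Theorem 1 finish the proof. $\square$

# D. The Implicit Regularizer

## D.1. Proof of Theorem 3

By (12), $\xi_y$ and $\xi_z$ lie in $\operatorname{ran}H=(T\Gamma)^\perp$ almost surely. So $\zeta^\sharp=0$. The metric is $\frac{1-b}{\bar\beta}\|t\|^2$, and for tangent $t$,

$$\langle\mathsf F,\iota t\rangle=\tfrac\ell2\operatorname{tr}\big(\partial_tH\,(C_{yy}-C_{zz})\big).$$

Write $\mathbb E\,\xi_y\xi_z^\top=\sigma_{yz}H$, so that $\sigma_\Delta^2=\sigma_y^2+\sigma_z^2-2\sigma_{yz}$. In an eigenbasis of $H$, the matrices $M$ and $Q$ split into blocks

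$$M_\kappa=\begin{pmatrix}b(\kappa-a)&ba\\-a&\kappa+a\end{pmatrix},\qquad Q_\kappa=\kappa\begin{pmatrix}b^2\sigma_y^2&b\sigma_{yz}\\b\sigma_{yz}&\sigma_z^2\end{pmatrix}.$$

For $\kappa=0$ the block of $C$ vanishes. For $\kappa>0$, put $T_\kappa=(1+b)\kappa+(1-b)a$. The Lyapunov equation for the block reads

$$\begin{aligned}
(\kappa-a)C_{yy}+aC_{yz}&=b\kappa\sigma_y^2/2,\\
(\kappa+a)C_{zz}-aC_{yz}&=\kappa\sigma_z^2/2,\\
T_\kappa C_{yz}+abC_{zz}-aC_{yy}&=b\kappa\sigma_{yz}.
\end{aligned}$$

Add these equations with coefficients $(1+b)\kappa+2a$, $\ 2ab-(1+b)\kappa$ and $-2a$. The left side becomes $\kappa T_\kappa(C_{yy}-C_{zz})$, and we obtain $C_{yy}-C_{zz}=2\chi'(\kappa)$.

Let $P_0$ be the orthogonal projection onto $\ker H=T\Gamma$. Differentiating $HP_0=0$ along $\Gamma$ gives $P_0(\partial_tH)P_0=0$, so the kernel contributes nothing to $\operatorname{tr}(\chi'(H)\partial_tH)$. Therefore

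$$\langle\mathsf F,\iota t\rangle=\ell\operatorname{tr}\big(\chi'(H)\partial_tH\big)=\ell\,\partial_t\operatorname{tr}\chi(H).\qquad\square$$

## D.2. Proof of Theorem 4

*The flow in coordinates.* The Jacobian $\partial\psi$ is onto for $y>0$, and $H=\frac1n(U\partial\psi)^\top(U\partial\psi)$ on $\Gamma$. So B2 holds with $\rho=0$.

Put $m_j=y_{+j}^2+y_{-j}^2$. The nonzero eigenvalues of $H$ are those of $K=\frac4nU\operatorname{diag}(m)U^\top$. With $U_j$ the $j$th column of $U$, let

$$c_j\triangleq\ell\,\partial_{m_j}\operatorname{tr}\chi(K)=\tfrac{4\ell}n\,U_j^\top\chi'(K)\,U_j .$$

Since $\|U_j\|^2=n$ and $U_j\in\operatorname{ran}K$, the number $c_j/(4\ell)$ is an average of $\chi'$ over the nonzero eigenvalues of $K$. In particular, $c_j$ is bounded. After a constant rescaling of time, (13) is

$$\dot y_{\pm j}=(-c_j\pm\upsilon_j)\,y_{\pm j},\qquad \upsilon\in-\nabla_\psi f+\operatorname{ran}U^\top .\tag{29}$$

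*Global existence.* Let $\psi_\pm^\star$ be the positive and negative parts of $\psi^\star$. We use the entropy potential that is standard for diagonal networks:

$$\mathcal E=\sum_{j,\pm}\Big(y_{\pm j}^2-\psi_{\pm j}^\star-\psi_{\pm j}^\star\log\frac{y_{\pm j}^2}{\psi_{\pm j}^\star}\Big)\ge0,$$

where a logarithmic term is omitted if $\psi^\star_{\pm j}=0$. It satisfies $\sum_jm_j\le2\mathcal E+O(1)$. On $\Gamma$ we have $\langle\upsilon,\psi-\psi^\star\rangle=-2f\le0$, so (29) gives

$$\dot{\mathcal E}\le-2\sum_jc_j\big(m_j-|\psi_j^\star|\big),\qquad \frac d{dt}\log(y_{+j}y_{-j})=-2c_j .\tag{30}$$

The first relation and Grönwall's inequality bound $y$ on finite time intervals. The second then keeps every coordinate away from zero. So the flow exists in $\Gamma$ for all $t\ge0$.

*Part (a).* Here $\chi'$ is negative and decreasing on $(0,\infty)$. By (30), each product $y_{+j}y_{-j}$ increases. Since $m_j\ge2y_{+j}y_{-j}$, the nonzero eigenvalues of $K$ stay bounded away from zero. Hence $c_j\le-c_0$ for some $c_0>0$, and every product grows at least like $e^{2c_0t}$.

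Let $L_j=\log(y_{+j}/y_{-j})$. Because $n+n'<d$, there is a unit vector $e\in\ker U\cap\ker U'$. By (29), $\frac d{dt}\langle e,L\rangle=2\langle e,\upsilon\rangle=0$. From $\psi_j=2y_{+j}y_{-j}\sinh L_j$ we get

$$\|\psi(t)\|\ge2\exp(2c_0t)\,\min_j\big(y_{+j}y_{-j}\big)(0)\;|\langle e,L(0)\rangle| .$$

The vector $\psi$ and the products $y_{+j}y_{-j}$ parametrize $\Gamma$ by the connected set $(\psi^\star+\ker U)\times(0,\infty)^d$. In these coordinates $\langle e,L\rangle$ is analytic, and it is positive at $\psi=\psi^\star+te$ for large $t$. So it vanishes only on a null set.

*Part (b).* Here $b\sigma_y^2>\sigma_z^2$, so $\chi'$ takes values between $\chi'(\infty)>0$ and $\chi'(0)=\varkappa\chi'(\infty)$, with $\varkappa>1$. Thus $c_0\le c_j\le\varkappa c_0$ for $c_0=4\ell\chi'(\infty)$.

Put $e=\psi-\psi^\star\in\ker U$. Using $m_j\ge|\psi_j|$ and (14),

$$\sum_jc_j\big(m_j-|\psi_j^\star|\big)\ge c_0\|e_{S^c}\|_1-\varkappa c_0\|e_S\|_1\ge\tfrac{c_0}3\|e\|_1 .$$

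By (30), $\mathcal E$ is nonincreasing and $\int_0^\infty\|e\|_1\,dt<\infty$. The trajectory is therefore bounded. Its velocity is bounded too, being an orthogonal projection of a bounded gradient. So $\|e\|_1$ is integrable and uniformly continuous, and it tends to zero. $\square$
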